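\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{Definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lang}{\mathcal{L}}

\begin{document}

\title{A Short Proof of the Product Reductions for Model-Checking Based on Possibility Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Li reduced the verification of $\omega$-regular properties in a finite possibilistic Kripke structure to repeated reachability in a product structure, and evaluated the latter by a transitive closure. We obtain both results from one cycle of three inequalities. Their reduction of regular safety properties to reachability is false as stated, and a three-state counterexample is given. The same three inequalities prove two corrected forms of it. A regular safety property reduces to repeated reachability in the product with any nondeterministic automaton for its good prefixes, once the target set is enlarged. It reduces to plain reachability if the automaton is complete and is supplied with a counter whose bound depends on the size of the product. No strongly connected sets, fixed points, determinization or compactness arguments are used.
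\end{abstract}

\begin{IEEEkeywords}
Model checking, possibility measure, B\"uchi automaton, safety property, transitive closure.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{utomata} have long been a standard tool for verifying linear-time properties. The system is combined with an automaton for the property, and the question becomes one about reachable states or reachable cycles of the product \cite{VW86,BK08}. When the transitions of the system are uncertain, one asks for the degree to which the property holds. Zadeh's possibility measure \cite{Zadeh78} provides such a degree.

Li and Li \cite{LL13} developed the product method for this measure. Their main result concerns a finite possibilistic Kripke structure $M$ with state set $S$ and an automaton $\A$ with final states $F$. Let $X_s$ be the set of product states in which a computation from $s$ begins. For a B\"uchi automaton, \cite[Eq.~(10)]{LL13} states that
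\begin{equation}\label{eq:omega}
Po^M(s\models\A)=Po^{M\otimes\A}(X_s\models\square\lozenge(S\times F)),
\end{equation}
and \cite[Eq.~(7)]{LL13} evaluates the right side by a transitive closure. For a complete automaton accepting the good prefixes of a safety property, \cite[Eq.~(8)]{LL13} asserts that
\begin{equation}\label{eq:false}
Po^M(s\models P_{safe})=Po^{M\otimes\A}(X_s\models\lozenge(S\times F)).
\end{equation}
We shall see that Eq.~\eqref{eq:false} is false, so this part can only be proved in a corrected form.

In \cite{LL13} the closure formula is reached through strongly connected subsets and the permutations of their elements. The shortest argument we know for such a formula is that of Li and Ma \cite[Prop.~3.1]{LM14}, who use a repeated state to evaluate the set of all paths from $s$. Li \cite{Li16} studies the more general fuzzy properties by separate reductions, safety to (always) reachability and $\omega$-regular properties to repeated reachability (persistence). In the related multi-valued setting, one can use lattice automata \cite{KL07}, or reduce to classical model checking and then appeal to the classical theorems \cite{KP02,LDL12}.

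In this paper, the reductions and the closure formula for finite structures are proved together. The point is that an event need not be described exactly in the product. It suffices that it lies between ``some run visits the target infinitely often'' and ``some finite run visits the target many times''. All such events have the same possibility, by one cycle of three inequalities. Eq.~\eqref{eq:omega} and the closure formula follow at full strength, and so do two corrected forms of Eq.~\eqref{eq:false}.

The ingredients are classical. The lifting of paths is the one used in \cite{VW86,LL13}, and the repeated-state estimate is the one in \cite{LM14}. Turning liveness into reachability is due to Biere, Artho and Schuppan \cite{BAS02}, and counting visits for this purpose underlies the algorithm of Claessen and S\"orensson \cite{CS12}. Our target set for safety comes from the closure construction of Alpern and Schneider \cite{AS87}. Our contribution is the arrangement that lets one argument replace the separate ones.

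Section~\ref{sec:def} contains the definitions, and Section~\ref{sec:rep} the three inequalities. Safety and $\omega$-regular properties are treated in Section~\ref{sec:lt}. Section~\ref{sec:ex} gives the counterexample to Eq.~\eqref{eq:false}, and Section~\ref{sec:con} compares the proof with the earlier ones.

\section{Possibilistic Kripke structures and their products}\label{sec:def}

\subsection{Possibilistic Kripke structure and possibility measure}

We write $\vee$ for supremum and $\wedge$ for infimum in $[0,1]$, with $\vee\emptyset=0$ and $\wedge\emptyset=1$.

\begin{Definition}(\cite{LL13})
{\rm A finite possibilistic Kripke structure $M=(S,P,I,AP,L)$ consists of finite sets $S$ of states and $AP$ of atomic propositions, a labeling $L:S\to2^{AP}$, and maps $P:S\times S\to[0,1]$ and $I:S\to[0,1]$. These maps are normal: $\vee_tI(t)=1$, and $\vee_tP(s,t)=1$ for every $s$.}
\end{Definition}

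A \emph{path} is an infinite sequence $\pi=s_0s_1\cdots$ with every $P(s_i,s_{i+1})>0$. A \emph{fragment} is a nonempty finite sequence of the same kind. In both cases the \emph{trace} is $L(s_0)L(s_1)\cdots$, and the \emph{weight} is the infimum over all steps,
\[
w(\pi)=\bigwedge_{i}P(s_i,s_{i+1}).
\]
The transitive closure $P^+(s,t)$ is the supremum of the weights of the fragments from $s$ to $t$ with at least one step.

\begin{Definition}(\cite{LL13})
{\rm Let $Paths(s)$ be the set of paths starting in $s$. The possibility of $E\subseteq Paths(s)$ is
\[
Po(E)=\bigvee_{\pi\in E}w(\pi).
\]
For a condition $\varphi$ on paths, $Po^M(s\models\varphi)$ is the possibility of the set of paths from $s$ that satisfy $\varphi$. For $X\subseteq S$, put $Po^M(X\models\varphi)=\vee_{s\in X}Po^M(s\models\varphi)$.}
\end{Definition}

A path satisfies $\lozenge B$ if it visits the set $B$, and $\square\lozenge B$ if it does so infinitely often. It satisfies a linear-time property $K\subseteq(2^{AP})^\omega$ if its trace lies in $K$. The possibility of $K$ in the whole structure is $\vee_s(I(s)\wedge Po^M(s\models K))$, so it is enough to consider one starting state.

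\subsection{Finite automata and the product structure}

Let $\A=(Q,2^{AP},\delta,Q_0,F)$ be a nondeterministic finite automaton. A \emph{run} for a finite or infinite word $u_0u_1\cdots$ is a sequence $q_0q_1\cdots$ with $q_0\in Q_0$ and $q_{i+1}\in\delta(q_i,u_i)$ for each letter $u_i$. As an NFA, $\A$ accepts the set $\Lang(\A)$ of finite words with a run ending in $F$. As a B\"uchi automaton (NBA), it accepts the set $\Lang_\omega(\A)$ of infinite words with a run visiting $F$ infinitely often. It is \emph{complete} if $Q_0$ and all the sets $\delta(q,u)$ are nonempty. Adding a trap state makes any automaton complete.

\begin{Definition}(\cite{LL13})
{\rm The product $M\otimes\A$ has state set $S\times Q$ and transition values
\[
P'(\langle t,q\rangle,\langle t',q'\rangle)=
\begin{cases}
P(t,t'),& q'\in\delta(q,L(t')),\\
0,&\text{otherwise}.
\end{cases}
\]
Its starting states for $s\in S$ form the set
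\[
X_s=\{\langle s,q\rangle\mid q\in\delta(q_0,L(s))\text{ for some }q_0\in Q_0\}.
\]}
\end{Definition}

In \cite{LL13}, $X_s$ is written $\langle s,\delta(q_0,L(s))\rangle$. Paths, weights and possibilities in the product are defined as in $M$. This makes sense even if $\A$ is incomplete, in which case $P'$ may fail to be normal.

A \emph{lift} of a path or fragment $s_0s_1\cdots$ of $M$ is a sequence $\langle s_0,q_1\rangle\langle s_1,q_2\rangle\cdots$, where $q_0q_1\cdots$ is a run for its trace.

\begin{lemma}\label{lem:lift}
The paths (fragments) of $M\otimes\A$ starting in $X_s$ are exactly the lifts of the paths (fragments) of $M$ starting in $s$. Lifting preserves weight.
\end{lemma}

\begin{IEEEproof}
We have $\langle s_0,q_1\rangle\in X_s$ iff $s_0=s$ and $q_1\in\delta(q_0,L(s_0))$ for some $q_0\in Q_0$. The step from $\langle s_{i-1},q_i\rangle$ to $\langle s_i,q_{i+1}\rangle$ has positive value iff $P(s_{i-1},s_i)>0$ and $q_{i+1}\in\delta(q_i,L(s_i))$. Its value is then $P(s_{i-1},s_i)$.
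\end{IEEEproof}

\section{Possibility measure of repeated reachability}\label{sec:rep}

Let $R=(P')^+$. For $B\subseteq S\times Q$, put
\[
c_s(B)=\bigvee_{x\in X_s,\ b\in B}R(x,b)\wedge R(b,b).
\]

\begin{theorem}\label{thm:main}
Let $M$ be a finite possibilistic Kripke structure and $\A$ a finite automaton. Let $s\in S$, $B\subseteq S\times Q$ and $E\subseteq Paths(s)$. Suppose that

(a) $E$ contains every path from $s$ that has a lift visiting $B$ infinitely often;

(b) every path in $E$ has a finite prefix with a lift visiting $B$ at least $|B|+2$ times.

\noindent Then
\[
Po(E)=Po^{M\otimes\A}(X_s\models\square\lozenge B)=c_s(B).
\]
\end{theorem}

\begin{IEEEproof}
Call the three numbers $e$, $r$ and $c$. We show that $e\leq c\leq r\leq e$.

$e\leq c$. Let $\pi\in E$, and let $x_0\cdots x_m$ be the lift given by (b). By Lemma~\ref{lem:lift}, it is a fragment from $X_s$ of weight at least $w(\pi)$. More than $|B|$ of the terms $x_1,\ldots,x_m$ lie in $B$, so $x_i=x_j=b\in B$ for some $0<i<j$. Hence
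\begin{align*}
w(\pi)&\leq w(x_0\cdots x_i)\wedge w(x_i\cdots x_j)\\
&\leq R(x_0,b)\wedge R(b,b)\leq c.
\end{align*}

$c\leq r$. Let $0\leq\alpha<c$. For some $x\in X_s$ and $b\in B$ there are fragments from $x$ to $b$ and from $b$ to $b$, each with at least one step and with weight above $\alpha$. Follow the first, and then repeat the second forever. This path satisfies $\square\lozenge B$, and its weight is the smaller of the two weights. So $r>\alpha$ for every such $\alpha$.

$r\leq e$. By Lemma~\ref{lem:lift}, a path from $X_s$ satisfying $\square\lozenge B$ is a lift of a path from $s$ with the same weight. That path lies in $E$ by (a).
\end{IEEEproof}

The closure formula \cite[Eq.~(7)]{LL13} is the case of a trivial automaton.

\begin{corollary}\label{cor:rep}
For a finite possibilistic Kripke structure $M$, $s\in S$ and $B\subseteq S$,
\[
Po^M(s\models\square\lozenge B)=\bigvee_{b\in B}P^+(s,b)\wedge P^+(b,b).
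\]
\end{corollary}

\begin{IEEEproof}
Let $\A$ have one state, which is initial and has a loop for every letter. Then the product is a copy of $M$, and each path is its own unique lift. Apply Theorem~\ref{thm:main} to the set of paths from $s$ that satisfy $\square\lozenge B$.
\end{IEEEproof}

\begin{Remark}
{\rm Let $n=|S||Q|$. Deleting a cycle from a fragment does not lower its weight, so $R$ is the entrywise maximum of the first $n$ max-min powers of $P'$. Thus $c_s(B)$ can be computed with a number of comparisons polynomial in $n$.}
\end{Remark}

\section{Possibility measures of regular linear-time properties}\label{sec:lt}

It remains to check conditions (a) and (b) for the two classes of properties.

\subsection{Regular safety properties}

As in \cite{LL13}, a \emph{good prefix} of a linear-time property is a finite prefix of one of its words. A prefix of a good prefix is therefore good. A property $P_{safe}$ is a \emph{safety property} if it contains every infinite word all of whose finite prefixes are good. It is \emph{regular} if its set of good prefixes is $\Lang(\A)$ for some NFA $\A$.

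For such an $\A$, let $G\subseteq Q$ be the set of states from which $F$ can be reached in zero or more steps. For $N\geq1$, let $\A_N$ be $\A$ with a step counter. Its states are $Q\times\{0,\ldots,N\}$, its initial states are $Q_0\times\{0\}$, and its final states are $F_N=F\times\{N\}$. On the letter $u$ it moves from $(q,k)$ to any $(q',\min(k+1,N))$ with $q'\in\delta(q,u)$. Thus $\A_N$ accepts the good prefixes of length at least $N$, and it is complete if $\A$ is.

\begin{theorem}\label{thm:safe}
Let $M$ be a finite possibilistic Kripke structure, $s\in S$, and $\A$ an NFA for the good prefixes of a safety property $P_{safe}$.

(i) With $B=S\times G$,
\[
Po^M(s\models P_{safe})=Po^{M\otimes\A}(X_s\models\square\lozenge B)=c_s(B).
\]

(ii) If $\A$ is complete and $N\geq|S||Q|+2$, then
\[
Po^M(s\models P_{safe})=Po^{M\otimes\A_N}(X_s\models\lozenge(S\times F_N)),
\]
where $X_s$ is now formed in $M\otimes\A_N$.
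\end{theorem}

\begin{IEEEproof}
Fix $N\geq|S||Q|+2$. Let $E_1$ consist of the paths from $s$ that satisfy $P_{safe}$, and $E_2$ of those whose trace has a good prefix of length at least $N$.

The set $E_1$ satisfies (a). Indeed, if a lift visits $B$ infinitely often, then arbitrarily long prefixes of the trace extend to words of $\Lang(\A)$, so all its prefixes are good.

The set $E_2$ satisfies (b). Indeed, a good prefix of length at least $N$ has a run ending in $F$, and all states of this run lie in $G$. The resulting lift has at least $N\geq|B|+2$ terms, all in $B$.

Since $E_1\subseteq E_2$, both sets satisfy both conditions. Theorem~\ref{thm:main} gives (i), and also $Po(E_1)=Po(E_2)$.

If $\A$ is complete, a run of $\A_N$ for a prefix of a trace extends to the whole trace. So $E_2$ is the set of paths from $s$ with a lift to $M\otimes\A_N$ that visits $S\times F_N$. Now (ii) follows from Lemma~\ref{lem:lift}.
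\end{IEEEproof}

\subsection{$\omega$-regular properties}

A property is \emph{$\omega$-regular} if it equals $\Lang_\omega(\A)$ for some NBA $\A$. Its possibility at $s$ is then written $Po^M(s\models\A)$.

\begin{theorem}\label{thm:omega}
Let $M$ be a finite possibilistic Kripke structure, $s\in S$, and $\A$ an NBA. With $B=S\times F$,
\[
Po^M(s\models\A)=Po^{M\otimes\A}(X_s\models\square\lozenge B)=c_s(B).
\]
\end{theorem}

\begin{IEEEproof}
The trace of a path is accepted exactly when the path has a lift visiting $B$ infinitely often. The set of such paths from $s$ satisfies (a) by definition, and (b) by truncating the lift. Apply Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{An illustrative example}\label{sec:ex}

The following example refutes Eq.~\eqref{eq:false} and illustrates Theorem~\ref{thm:safe}. Let $S=\{s_0,s_1,s_2\}$, $AP=\{a\}$, $L(s_0)=L(s_1)=\{a\}$, $L(s_2)=\emptyset$, and
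\[
P=\begin{pmatrix}0&1&0\\0&0.5&1\\0&0&1\end{pmatrix},\qquad
I=\begin{pmatrix}1\\0\\0\end{pmatrix}.
\]
Let $P_{safe}$ be ``always $a$''. The only path from $s_0$ that satisfies it is $s_0s_1^\omega$, so $Po^M(s_0\models P_{safe})=0.5$.

The good prefixes form the language $\{a\}^*$. It is accepted by the complete deterministic automaton $\A$ whose initial and only final state $g$ loops on $\{a\}$ and moves to a trap $d$ on $\emptyset$. The product states reachable from $X_{s_0}$ are
\[
x_0=\langle s_0,g\rangle,\quad x_1=\langle s_1,g\rangle,\quad x_2=\langle s_2,d\rangle,
\]
and their transition matrix is again $P$. The path $x_0x_1x_2^\omega$ has weight $1$ and visits $S\times F$. Hence the right side of Eq.~\eqref{eq:false} is $1$, while the left side is $0.5$. This path visits every reachable state, so any other target set gives $0$ or $1$ and fails as well. The error in \cite{LL13} is that the proof measures the paths having \emph{some} good prefix, whereas safety requires \emph{all} prefixes to be good.

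Theorem~\ref{thm:safe}(i) gives $R(x_0,x_1)\wedge R(x_1,x_1)=0.5$. In Theorem~\ref{thm:safe}(ii) with $N=8$, the target is reached exactly along the paths beginning with $s_0s_1^7$, and their weight is also $0.5$.

\begin{Remark}
{\rm (1) The dependence on $M$ in Theorem~\ref{thm:safe}(ii) cannot be removed. Suppose that one complete NFA satisfied Eq.~\eqref{eq:false} for ``always $a$'' and all finite $M$. The one-state structure labeled $\{a\}$ shows that it accepts $\{a\}^k$ for some $k\geq1$. Now take a structure with a single path from $s$, of weight $1$ and trace $\{a\}^k\emptyset^\omega$. The left side of Eq.~\eqref{eq:false} is $0$, and by completeness the right side is $1$.

(2) Suppose instead that $\A$ is a complete NFA for the finite words that are \emph{not} good. A path then violates $P_{safe}$ iff it has a lift visiting $S\times F$. By Lemma~\ref{lem:lift}, the right side of Eq.~\eqref{eq:false} is the possibility of a violation. This number does not determine the possibility of $P_{safe}$: in the example it is $1$ for every choice of $P(s_1,s_1)$.}
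\end{Remark}

\section{Conclusions}\label{sec:con}

For finite possibilistic Kripke structures, Theorem~\ref{thm:main} yields the $\omega$-regular reduction and the closure formula of \cite{LL13} as stated, and the safety reduction in two corrected forms. It compares with the earlier arguments as follows.

\begin{itemize}
\item The formula over strongly connected subsets and permutations in \cite{LL13}, and the lemma comparing such subsets, are not needed.

\item The shortest route we can assemble from known pieces proves Eq.~\eqref{eq:omega} and adapts \cite{LM14} to obtain the closure formula. It then identifies the safe traces with the words having an infinite run inside $G$. For a nondeterministic automaton this step takes K\"onig's lemma, unless one determinizes first. Condition (b) asks for just one finite run, so the step disappears.

\item The reachability form of the safety reduction needs no separate argument that a finite horizon suffices, since the finite-horizon event satisfies the same two conditions.
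\end{itemize}

Eq.~\eqref{eq:omega} taken alone already follows from the lifting of paths, as in \cite{LL13}, and we claim no gain for that step in isolation. The gain is that its evaluation and both forms of the safety reduction come from a single use of the pigeonhole principle. The fuzzy labels and fuzzy automata of \cite{Li16} are not treated here.

\end{document}
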